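# Finite Sample Limits of Frequency Domain Identification with Unknown Initial Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy is lost in non-parametric frequency-domain identification because the inputs preceding an experiment are unknown. The setting is that of Tsiamis, Abdalmoaty, Smith and Lygeros: a strictly stable system, bounded past and present inputs, $d_u$ experiments of length $N$, and a grid of $M$ frequencies. Their bound has a transient term of order $\sqrt M/N$. For noise-free data and $d_u\le\min\{M^2,N\}$, we prove that the minimax error of open-loop designs, randomized or not, is of order $\min\{(d_uM)^{1/3},(d_uN)^{1/4}\}/N$. Exciting one frequency band at a time attains this order, and deterministic feedback cannot improve it. Feedback combined with randomization can: for noise-free single-input single-output systems, the minimax $\mathcal H_\infty$ error over all designs is of order $\log N/(N\log\log N)$. Finally, we weaken strict stability to a bound on $\sum_s s^\alpha\|g_s\|$ with $0<\alpha\le1$. For fixed dimensions and a fixed level of white Gaussian noise, open-loop designs retain the classical $\mathcal H_\infty$ exponent $\alpha/(2\alpha+1)$ if and only if $\alpha\ge(\sqrt5-1)/4$.

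## 1 Introduction

Let an unknown linear time-invariant system be described by

$$y_t=G(\mathrm q)u_t+v_t,\qquad G(\mathrm q)=\sum_{s\ge0}g_s\mathrm q^{-s},\tag{1}$$

with input $u_t\in\mathbb R^{d_u}$, output $y_t\in\mathbb R^{d_y}$, noise $v_t$ and unit delay $\mathrm q^{-1}$. The task is to recover $G(e^{j\omega})$ from records that begin at $t=0$. Earlier inputs are not recorded, but their effect persists in the data and causes a transient, or leakage, error.

The standard precaution against leakage is periodic excitation [2, 3]. Tsiamis et al. [1] gave a finite-sample analysis of the Empirical Transfer Function Estimate (ETFE) with inputs of period $M$. Their bound is the sum of a stochastic term of order $\sqrt{M/N}$ and a transient term of order $\sqrt M/N$. They leave minimax lower bounds open. We ask how far the transient term can be reduced by any choice of input and estimator, and we obtain three answers.

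**The open-loop limit.** Under strict stability and a mild restriction on $d_u$, the best possible transient term is of order $\min\{(d_uM)^{1/3},(d_uN)^{1/4}\}/N$. The lower bound covers randomized open-loop inputs and, for noise-free data, deterministic feedback. A band-by-band ETFE attains it while keeping a stochastic term of order $\sqrt{M/N}$. Deterministic inputs of period $M$ are in general suboptimal by a polynomial factor, whatever estimator is used.

**The limit over all designs.** For noise-free, strictly stable, single-input single-output (SISO) systems, randomized feedback lowers the $\mathcal H_\infty$ error from $N^{-3/4}$ to $\log N/(N\log\log N)$. No design does better. A system known to be at rest can be identified to order $1/N$, so an unknown past has a cost under every design.

**A stability threshold.** Under strict stability and at a fixed noise level, the stochastic error eventually dominates. If only $\sum_s s^\alpha\|g_s\|$ is bounded, the unknown past determines the open-loop $\mathcal H_\infty$ exponent when $\alpha<(\sqrt5-1)/4$, and leaves it unchanged for $(\sqrt5-1)/4\le\alpha\le1$.

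Leakage is commonly reduced by windowing or local modelling [3]. Recent work treats non-steady-state data through finite-order representations [4] and gives finite-sample results for multisine excitation [5]. The lower bounds in [6, 7, 8] concern the stochastic error. The closest earlier result is due to Harrison, Ward and Gamble [9]. They showed that identifying $n$ taps in $\mathcal H_\infty$ under an adversarial bounded disturbance takes of the order of $n^2$ samples. Once the past is viewed as such a disturbance, our exponent $3/4$ for deterministic SISO designs rests on a quantitative form of their threshold. To our knowledge, the grid and multi-input rates, the lower bounds for randomized designs, the rate over all designs and the stability threshold are new. Heinrich showed, for other linear problems, that adaptation can help randomized algorithms although it does not help deterministic ones; see [10].

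**Notation.** We write $[N]=\{0,\dots,N-1\}$, $\omega_\ell=2\pi\ell/M$, $e_i$ for standard basis vectors, and $*$ for convolution. Vectors carry the Euclidean norm and matrices the operator norm, unless marked otherwise. The letters $c,C$ denote positive universal constants that may change between lines. The squared Hellinger distance is $\mathsf H^2=\int(\sqrt p-\sqrt{p'})^2$. It is subadditive over products and does not increase under processing of the data. It satisfies $\mathrm{TV}^2\le\mathsf H^2\le\mathrm{KL}$ [11, Sec. 2.4].

## 2 Problem formulation

As in [1], there are $d_u$ experiments, indexed by $i$ and observed for $t\in[N]$.

**Assumption 1 (Inputs).** We have $\|u^{(i)}_t\|\le D$ for all $t\in\mathbb Z$. The *past* $(u^{(i)}_t)_{t<0}$ is unknown and is fixed before the experiments begin.

**Assumption 2 (Stability).** For some $\alpha\in(0,1]$,
$$\|G\|_{(\alpha)}\triangleq\sum_{s\ge1}s^\alpha\|g_s\|\le L .$$

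The case $\alpha=1$ is the strict stability of [1].

**Assumption 3 (Noise).** For all deterministic vectors $k^{(i)}_t$,
$$\mathbb E\exp\Big(\sum_{i,t}\langle k^{(i)}_t,v^{(i)}_t\rangle\Big)\le\exp\Big(\frac{\sigma^2}2\sum_{i,t}\|k^{(i)}_t\|^2\Big).$$

In [1] the noise is $K^2$-sub-Gaussian white noise passed through a filter $H$, independently across experiments. Such noise satisfies Assumption 3 with $\sigma=K\|H\|_{\mathcal H_\infty}$.

### 2.1 Designs

An *instance* is a system together with a past, satisfying Assumptions 1 and 2. A *design* chooses each input at time $t\ge0$, of norm at most $D$, from the outputs already observed and an independent random seed. It then returns an estimate $\hat G$. A design is *open loop* if its inputs ignore the outputs, and *deterministic* if it ignores the seed. It may depend on the parameters in the assumptions.

### 2.2 Objective

The errors on the grid and over all frequencies are
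$$\mathrm{err}_M\triangleq\max_{\ell\in[M]}\|\hat G(e^{j\omega_\ell})-G(e^{j\omega_\ell})\|,\qquad \mathrm{err}_\infty\triangleq\sup_\omega\|\hat G(e^{j\omega})-G(e^{j\omega})\|.$$

> **Problem 1 (Minimax error).** Given a family of designs and $M\in\mathbb N\cup\{\infty\}$, find the infimum of all $\epsilon$ for which some design in the family satisfies $\mathbb P(\mathrm{err}_M>\epsilon)\le1/4$ on every instance.

## 3 The minimax transient error

The two theorems of this section assume

$$N\ge16,\qquad d_u\le\min\{M^2,N\}^{\alpha}.\tag{2}$$

Define

$$\Lambda\triangleq\min\Big\{(d_uM)^{\frac1{2\alpha+1}},\,(d_uN)^{\frac1{2\alpha+2}}\Big\},\qquad \epsilon_\star\triangleq L\Big(\frac\Lambda N\Big)^{\alpha}.\tag{3}$$

**Theorem 1 (Lower bound).** Let $M\in\mathbb N\cup\{\infty\}$ and assume (2).

(a) For every open-loop design and every noise law, including $v=0$, some instance has $\mathbb P(\mathrm{err}_M\ge c\,\epsilon_\star)\ge1/3$.

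(b) If $v=0$, then for every deterministic design, with or without feedback, some instance has $\mathrm{err}_M\ge c\,\epsilon_\star$.

**Theorem 2 (Upper bound).** Let $M\in\mathbb N\cup\{\infty\}$, assume (2), and put $\bar M=\min\{M,\lfloor N/(4\Lambda)\rfloor\}$. Under Assumptions 1–3, there is a deterministic open-loop design such that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\mathrm{err}_M\le C\epsilon_\star+C\frac\sigma D\sqrt{\frac{\bar M}N\Big(d_u+d_y+\log\frac{\bar M}\delta\Big)}.$$

For strictly stable systems, the noise-free open-loop minimax error is therefore of order

$$\frac LN\min\big\{(d_uM)^{1/3},(d_uN)^{1/4}\big\}.$$

The gap to [1] is caused by the excitation, as the next result shows. Let $\tilde U_\ell$ be the matrix whose $i$-th column is $M^{-1/2}\sum_{t\in[M]}u^{(i)}_te^{-j\omega_\ell t}$.

**Proposition 1 (Periodic inputs).** Let the inputs be fixed and have period $M\le N$ for $t\ge0$, with every $\tilde U_\ell$ invertible. For each $\ell$ and each estimator, some instance has, with probability at least $1/2$,

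$$\|\hat G(e^{j\omega_\ell})-G(e^{j\omega_\ell})\|\ge\frac L8\min\Big\{\frac1{M^\alpha},\ \frac{D\sqrt M\,\|\tilde U_\ell^{-1}\|_{\mathrm F}}{N^\alpha}\Big\}.$$

Moreover, $D\|\tilde U_\ell^{-1}\|_{\mathrm F}\ge\sqrt{d_u}$ for at least one $\ell$.

Take $\alpha=d_u=1$ and $M\le N^{2/3}$. Then the term $L\sqrt M/N$ of [1] cannot be improved with these inputs, and it exceeds the optimum by a factor $M^{1/6}$.

**Remark 1.** If $\tilde U_\ell\tilde U_\ell^*=\sigma_{u,\ell}^2I$, then $\|\tilde U_\ell^{-1}\|_{\mathrm F}=\sqrt{d_u}/\sigma_{u,\ell}$. Hence the transient term in [1, Thm. 1] needs an additional factor of order $\sqrt{d_u}$ in general. The estimate in [1, Lemma 2] is valid column by column.

The rest of this section presents the main ingredients. The remaining proofs are in the appendix.

### 3.1 The past as a disturbance

A weak echo with a long delay replays the past during the experiment. Put

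$$\eta\triangleq\frac L{4N^\alpha},\qquad G^0(\mathrm q)\triangleq\eta\,e_1e_1^\top\mathrm q^{-2N}.$$

Call a pair $(\Delta,w)$ *admissible* if $\Delta$ is a system with lags in $[N]$ and $\|\Delta\|_{(\alpha)}\le L/2$, and $w^{(i)}\in[-1,1]^N$ for each $i$.

**Lemma 1 (Replay).** For each admissible pair there is an instance with $G=G^0+\Delta$ such that, for all applied inputs,

$$y^{(i)}_t=\sum_{s=0}^t\Delta_su^{(i)}_{t-s}+\eta D\,w^{(i)}_te_1+v^{(i)}_t,\qquad t\in[N].\tag{4}$$

*Proof.* We have $\|G^0\|_{(\alpha)}\le L/2$. Set $u^{(i)}_{t-2N}=Dw^{(i)}_te_1$ for $t\in[N]$, and let the rest of the past be zero. The nonzero past inputs occur before time $-N$, so they reach the recorded output only through $G^0$. ∎

The hard systems thus have memory proportional to $N$. This is allowed because, as in [1], the system order is not bounded.

### 3.2 Masking a narrow-band response

Against a randomized input, the disturbance cannot simply cancel the response of $\Delta$, since it is fixed in advance. We use instead a bounded random signal whose law changes little under every small, slowly varying shift. For finitely supported $\rho:\mathbb Z\to\mathbb C$, let

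$$S(\rho)\triangleq\frac1T\sum_t|\rho_t|^2+T\sum_t|\rho_t-\rho_{t-1}|^2 .$$

**Lemma 2 (Masking).** Let $T$ be a power of two. There is a random vector $z\in\mathbb C^N$ with $|z_t|\le1$ such that $\mathsf H^2(z,\,z+\rho|_{[N]})\le CS(\rho)$ for all $\rho$.

Modulated to a poorly excited frequency, this signal hides a peak of width $1/T$.

**Lemma 3 (Hidden peak).** Let $M$ be finite, let $T\le N/2$ be a power of two, and put $M_T=\min\{M,T\}$. For every open-loop design, some admissible pair has, with probability at least $1/3$,

$$\mathrm{err}_M\ge c\min\Big\{LT^{-\alpha},\ \eta\sqrt{d_uTM_T/N}\Big\}.$$

For white Gaussian noise with covariance $\sigma^2I$, the statement also holds with the second term replaced by $(\sigma/D)\sqrt{d_uM_T/N}$.

### 3.3 Band-by-band excitation

Sharing the available amplitude among $m$ spectral lines amplifies a bounded disturbance by $\sqrt m$. We therefore excite few lines at a time, at the price of shorter measurement windows.

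We use the Rudin–Shapiro signs $r_k=\pm1$, a standard choice for multisines [12]. They satisfy

$$\Big|\sum_{k\in J}r_ke^{jk\vartheta}\Big|\le10\sqrt{|J|}\quad\text{for every integer interval }J\subset[0,\infty)\text{ and every }\vartheta.\tag{5}$$

Indeed, the classical bound on a dyadic interval of length $2^p$ is $2^{(p+1)/2}$, and $J$ is a disjoint union of at most two dyadic intervals of each length.

Let $T$ be a multiple of $M$, let $B$ be a positive integer with $4TB\le N$, and put $m=\lceil M/B\rceil$. Split $\{0,\dots,\lfloor M/2\rfloor\}$ into intervals $J_1,\dots,J_B$ of size at most $m$, possibly empty. Split the last $2TB$ samples into $B$ blocks of length $2T$. On block $b$ let

$$x_t=a\sum_{k\in J_b}r_k\cos(\omega_kt),\qquad a=\frac D{10\sqrt m},$$

and let $x_t=0$ elsewhere. Experiment $i$ applies $u^{(i)}_t=x_te_i$, which has norm at most $D$ by (5). With $W_b$ the second half of block $b$, define

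$$\hat G(e^{j\omega_\ell})e_i=\frac{\sum_{t\in W_b}y^{(i)}_te^{-j\omega_\ell t}}{\sum_{t\in W_b}x_te^{-j\omega_\ell t}},\qquad \ell\in J_b.\tag{6}$$

The other grid points are obtained by conjugate symmetry.

**Lemma 4 (Band-by-band ETFE).** Under Assumptions 1–3, with probability at least $1-\delta$,

$$\mathrm{err}_M\le C\bigg[\frac L{T^\alpha}+\frac{L\sqrt{d_um}}{N^\alpha}+\frac\sigma D\sqrt{\frac mT\Big(d_u+d_y+\log\frac M\delta\Big)}\bigg].$$

The middle term is absent if the past is zero.

## 4 Limits over all frequencies

The case $M=\infty$ above gives the open-loop limit in $\mathcal H_\infty$. Comparing it with the stochastic error shows how far strict stability can be relaxed.

**Corollary 1 (Stability threshold).** Fix $\alpha\in(0,1]$, $L$, $D$, $d_u$, $d_y$, and white Gaussian noise with $\sigma>0$. The minimax $\mathcal H_\infty$ error of open-loop designs is $N^{-\gamma+o(1)}$, where

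$$\gamma=\min\Big\{\frac\alpha{2\alpha+1},\ \frac{\alpha(2\alpha+1)}{2\alpha+2}\Big\}.$$

The second exponent is strictly smaller exactly when $\alpha<(\sqrt5-1)/4$.

The loss is due to the past alone. For a system at rest, Lemma 4 with $B=1$ and $T$ of order $N$ gives the first exponent for every $\alpha$. For strictly stable SISO systems, the transient limit $LN^{-3/4}$ dominates only at high signal-to-noise ratio, namely when $LD/\sigma$ exceeds $N^{5/8}$ up to logarithms.

By Theorem 1, neither randomization nor feedback improves the noise-free rate on its own. Their combination does.

**Theorem 3 (All designs).** Let $\alpha=d_u=d_y=1$ and $v=0$. Put

$$\epsilon_{\rm fb}\triangleq\frac{L\log N}{N\log\log N}.$$

The following hold for all $N$ above a universal threshold.

(a) For every design, some instance has $\mathbb P(\mathrm{err}_\infty\ge c\,\epsilon_{\rm fb})\ge1/3$.

(b) Some randomized feedback design has $\mathbb P(\mathrm{err}_\infty\le C\epsilon_{\rm fb})\ge1-1/\log N$ on every instance.

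The logarithmic factor counts rounds of interaction. A peak of height $L/T$ may respond only after $T$ samples, which leaves $N/T$ rounds in which to find it. A suitable past lets the design narrow the candidate frequencies by only a polylogarithmic factor per round. The search therefore takes about $\log N/\log\log N$ rounds.

The design in (b) achieves this pace. It measures each line twice with independent random phases and moves power to the lines where the measurements disagree. Its constants are very large, and its purpose is to establish the order.

The table collects the noise-free $\mathcal H_\infty$ errors for strictly stable SISO systems.

| Setting | Order of the error |
|---|---|
| Bound of [1] with the best $M$ | $LN^{-2/3}$ |
| Minimax, open loop (randomized or not) | $LN^{-3/4}$ |
| Minimax, deterministic feedback | $LN^{-3/4}$ |
| Minimax, all designs | $L\log N/(N\log\log N)$ |
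| Minimax, system known to be at rest | $L/N$ |

For the last row, an impulse reveals $g_0,\dots,g_{N-1}$, while the systems $\pm(L/N)\mathrm q^{-N}$ produce no output.

## 5 Conclusion and future work

Unknown initial conditions impose a limit on identification that persists without noise. We found its order for open-loop and deterministic designs under condition (2), and for all designs in the strictly stable SISO case. Open problems include the range of $d_u$ excluded by (2) and the dependence of Theorem 3 on dimension and noise. It would also be useful to have a practical design with the same rate.

## A Proof of Lemma 2

We construct a real signal bounded by $1/2$ that masks real shifts. Two independent copies then serve as the real and imaginary parts of $z$.

Cover $[N]$ by intervals $I_0=[kT,(k+1)T)$. On each use the Haar basis. It consists of the indicator of $I_0$ and, for each dyadic $I\subseteq I_0$ with $|I|\ge2$, the function equal to $+1$ and $-1$ on the two halves of $I$. Give a basis function $\chi$ with support $I$ the weight $\gamma_\chi=(|I|/T)^{1/4}/16$. Let

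$$z=\sum_\chi\gamma_\chi\xi_\chi\chi,$$

where the $\xi_\chi$ are independent with density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Then $|z_t|\le(1+\sum_{n\ge0}2^{-n/4})/16<1/2$.

Since $\sqrt p$ is absolutely continuous, shifting $\xi_\chi$ by $b$ costs at most $b^2\int((\sqrt p)')^2=\pi^2b^2/4$ in $\mathsf H^2$. Write $\rho=\sum_\chi a_\chi\chi$ on the cover. Subadditivity gives

$$\mathsf H^2(z,z+\rho)\le\frac{\pi^2}4\sum_\chi\frac{a_\chi^2}{\gamma_\chi^2}.$$

For an indicator, $a_\chi^2\le T^{-1}\sum_{t\in I_0}\rho_t^2$. For the other functions, $|a_\chi|$ is at most the oscillation of $\rho$ on $I$, so $a_\chi^2\le|I|\sum_{t\in I}(\rho_t-\rho_{t-1})^2$. Those with $|I|=2^{-n}T$ thus contribute at most $C2^{-n/2}T\sum_t(\rho_t-\rho_{t-1})^2$. Summing over $n$ and restricting to $[N]$ completes the proof. ∎

## B Proof of Lemma 3

Let $b=T^{-1}\mathbf 1_{[T]}$ and $\phi=b*b$. Then $\phi$ is a probability vector. Both $\phi$ and its first difference are supported in $[2T]$, and

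$$\sum_s\phi_s^2\le\frac1T,\qquad\sum_s(\phi_s-\phi_{s-1})^2=\frac2{T^3}.$$

**Step 1: a poorly excited frequency.** Let $x^{i,k}$ be coordinate $k$ of the input in experiment $i$, set to zero outside $[N]$. For a frequency $\omega$ put

$$\rho^{i,k}_t=\sum_s\phi_{t-s}x^{i,k}_se^{-j\omega s}.$$

For any sequence $(a_s)$ supported on $2T$ consecutive integers, Parseval's identity and the Cauchy–Schwarz inequality give

$$\frac1M\sum_{\ell\in[M]}\Big|\sum_sa_se^{-j\omega_\ell s}\Big|^2=\sum_{n\in[M]}\Big|\sum_{s\equiv n\ (\mathrm{mod}\ M)}a_s\Big|^2\le\frac{3T}{M_T}\sum_s|a_s|^2 .$$

Apply this to $\rho^{i,k}_t$ and to $\rho^{i,k}_t-\rho^{i,k}_{t-1}$, and sum over $t$. The grid average of $S(\rho^{i,k})$ is then at most $9\|x^{i,k}\|^2/(TM_T)$. Hence some fixed grid frequency $\omega$ satisfies

$$\sum_{i,k}\mathbb E\,S(\rho^{i,k})\le\frac{9d_uND^2}{TM_T},\tag{7}$$

where the expectation is over the seed.

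**Step 2: the instances.** One of $\psi\in\{0,\pi/2\}$ has $\sum_s\phi_s\cos^2(\omega s+\psi)\ge1/2$. For this $\psi$,

$$\Big|\sum_s\phi_s\cos(\omega s+\psi)e^{-j\omega s}\Big|\ge\frac12,\tag{8}$$

as follows by multiplying the sum by $e^{-j\psi}$ and taking real parts. For $\theta\in\{\pm1\}^{d_u}$ and $h\le LT^{-\alpha}/4$, define

$$\Delta^\theta_s=\frac h{\sqrt{d_u}}\phi_s\cos(\omega s+\psi)\,e_1\theta^\top,\qquad w^{(i)}_t=\mathrm{Re}\big(e^{j(\omega t+\psi)}z^{(i)}_t\big).$$

Here the $z^{(i)}$ are independent copies from Lemma 2. These pairs are admissible. By (4), only the first noiseless output is nonzero, and it equals

$$\eta D\,\mathrm{Re}\Big[e^{j(\omega t+\psi)}\Big(z^{(i)}_t+\frac h{\eta D\sqrt{d_u}}\sum_k\theta_k\rho^{i,k}_t\Big)\Big].$$

**Step 3: Assouad's argument** [11]. Condition on the seed and apply Lemma 2. Flipping $\theta_k$ changes the joint law of seed and outputs by at most

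$$\mathsf H_k^2\triangleq\frac{Ch^2}{\eta^2D^2d_u}\sum_i\mathbb E\,S(\rho^{i,k})$$

in squared Hellinger distance. By (7), the average of $\mathsf H_k^2$ over $k$ is at most $1/16$ if $h\le c\,\eta\sqrt{d_uTM_T/N}$.

Draw $\theta$ uniformly. Let $\hat\theta$ index the system $G^0+\Delta^{\hat\theta}$ closest to $\hat G$ at $\omega$, and let $F$ be the fraction of coordinates in which $\hat\theta$ and $\theta$ differ. Since $\mathbb P(\hat\theta_k\ne\theta_k)\ge(1-\mathsf H_k)/2$, we have $\mathbb EF\ge3/8$. It follows that $\mathbb P(F\ge1/16)\ge1/3$.

By (8), the systems indexed by $\theta$ and $\hat\theta$ are at least $h\sqrt F$ apart at $\omega$. The estimation error is therefore at least $h\sqrt F/2$. Averaging shows that some fixed $(\theta,z)$ has $\mathbb P(\mathrm{err}_M\ge h/8)\ge1/3$.

For Gaussian noise take $z=0$. Flipping $\theta_k$ then has divergence at most $2h^2T(\sigma^2d_u)^{-1}\sum_i\mathbb ES(\rho^{i,k})$. By (7), its average over $k$ is at most $1/16$ if $h\le c(\sigma/D)\sqrt{d_uM_T/N}$. The rest of the argument is unchanged. ∎

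## C Proof of Lemma 4

Fix $\ell\in J_b$, and let $X_\ell$ be the denominator in (6). By orthogonality, $|X_\ell|\ge aT/2$. We bound the contributions of the applied input, the past and the noise in turn.

**Step 1: the applied input.** Its contribution to (6) is $\sum_sc_sg_s$, where

$$c_s=X_\ell^{-1}\sum_{t\in W_b}x_{t-s}e^{-j\omega_\ell t}.$$

For $s\le T$, the shifted window lies in block $b$, so $c_s=e^{-j\omega_\ell s}$. We claim that $|c_s|\le C$ for all $s$. Given the claim, this part of the error is at most $C\sum_{s>T}\|g_s\|\le CLT^{-\alpha}$.

A shifted window meets at most two blocks. After writing each cosine as two exponentials, it suffices to show that

$$\Big|\sum_{k\in J}r_k\sum_{t=t_1}^{t_2-1}e^{j2\pi(k-\ell_0)t/M}\Big|\le CT\tag{9}$$

for each band $J$, each integer $\ell_0$, and $0\le t_2-t_1\le T$.

Let $n\in(-M/2,M/2]$ be congruent to $k-\ell_0$ modulo $M$. At most one $k$ has $n=0$, and it contributes at most $T$. For the other $k$, the inner sum is

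$$\frac{e^{j\pi n(2t_2-1)/M}-e^{j\pi n(2t_1-1)/M}}{2j\sin(\pi n/M)}.$$

The indices with $2^p\le|n|<2^{p+1}$ form at most four intervals of length at most $2^p$, on each of which $n-k$ and the sign of $n$ are constant. On each interval, $1/|\sin(\pi n/M)|$ is monotone and at most $M2^{-p-1}$. Summation by parts and (5) bound their contribution by $CM2^{-p/2}$. Summing over $p$ and using $M\le T$ proves (9).

**Step 2: the past.** For $t\ge N/2$, the response to the past has norm at most $D\sum_{s>t}\|g_s\|\le2DLN^{-\alpha}$. It changes each column of (6) by at most $40\sqrt m\,LN^{-\alpha}$. It thus changes the matrix by at most $\sqrt{d_u}$ times this amount.

**Step 3: the noise.** Let $V$ have columns $\sum_{t\in W_b}v^{(i)}_te^{-j\omega_\ell t}$. For real unit vectors $\xi,\zeta$, Assumption 3 makes the real and imaginary parts of $\xi^\top V\zeta$ sub-Gaussian with variance proxy $\sigma^2T$. Take a union bound over $1/4$-nets of the two unit spheres [13, Sec. 4.4] and over $\ell$. With probability at least $1-\delta$,

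$$\|V\|\le C\sigma\sqrt{T(d_u+d_y+\log(M/\delta))}\quad\text{for all }\ell .$$

Dividing by $aT/2$ gives the last term. ∎

## D Proofs of Theorems 1 and 2 and Corollary 1

From (2) and (3),

$$1\le\Lambda\le\min\{M,\sqrt N\},\qquad\min\Big\{\frac{d_uM}\Lambda,\frac{d_uN}{\Lambda^2}\Big\}=\Lambda^{2\alpha}.\tag{10}$$

Since $|e^{jx}-1|\le2|x|^\alpha$, we also have

$$\|G(e^{j\omega})-G(e^{j\omega'})\|\le2L|\omega-\omega'|^\alpha.\tag{11}$$

**Theorem 1(a).** The case $M=\infty$ follows from $M=N$, which has the same $\Lambda$. For finite $M$, apply Lemma 3 with the power of two $T\in(N/(4\Lambda),N/(2\Lambda)]$. By (10), $d_uTM_T/N\ge\Lambda^{2\alpha}/16$. Both terms in the minimum are therefore at least $c\,\epsilon_\star$. ∎

**Theorem 1(b).** We use the classical symmetry argument for deterministic algorithms; see [10]. Let $u^\circ$ be the inputs that the design applies when all outputs are zero. Consider the open-loop design that applies $u^\circ$ and returns $G^0+\Delta$, where $(\Delta,w)$ is the admissible pair of least Euclidean norm that explains the data.

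The proof of (a) uses only admissible pairs. It therefore yields two admissible pairs with the same outputs under $u^\circ$ whose systems are at least $c\,\epsilon_\star$ apart. Admissible pairs form a convex symmetric set, and (4) is linear in the pair. Half their difference and its negative are thus admissible and give zero output under $u^\circ$.

By induction on time, the feedback design applies $u^\circ$ and observes only zeros on both of these instances. It returns the same estimate for two systems at least $c\,\epsilon_\star$ apart. ∎

**Theorem 2.** Apply Lemma 4 on the grid of size $\bar M$. Take $B=\lfloor\Lambda\rfloor$, and let $T$ be the largest multiple of $\bar M$ not exceeding $N/(4\Lambda)$. Then $T\ge N/(8\Lambda)$, and (10) gives $\bar M\ge\Lambda/8$. Consequently

$$m\le1+\frac{2\bar M}\Lambda\le\frac{10\bar M}\Lambda,\qquad d_um\le10\Lambda^{2\alpha},\qquad\frac mT\le\frac{80\bar M}N .$$

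This proves the bound on the grid of size $\bar M$. If $\bar M<M$, use the estimate at the nearest point of that grid. In this case $\bar M\ge N/(8\Lambda)$, so by (11) the additional error is at most $C\epsilon_\star$. ∎

**Corollary 1.** Condition (2) holds for large $N$ in the applications below. Theorem 1 with $M=\infty$ gives the lower bound with the second exponent. The Gaussian part of Lemma 3, with $M=N$ and $T$ of order $N^{1/(2\alpha+1)}$, gives the lower bound with the first.

For the upper bound, apply Theorem 2 with $M=\lceil N^{1/(2\alpha+1)}\rceil$ and use the nearest grid point. The stochastic and interpolation errors are $O(N^{-\alpha/(2\alpha+1)}\sqrt{\log N})$, and $\epsilon_\star$ is at most its value at $M=\infty$. Finally, the second exponent is smaller exactly when $4\alpha^2+2\alpha-1<0$. ∎

## E Proof of Proposition 1

Averaging over signs gives $\theta\in\{\pm1\}^{d_u}$ for which the row vector $p=\theta^\top\tilde U_\ell^{-1}$ has $\|p\|\ge\|\tilde U_\ell^{-1}\|_{\mathrm F}$. Define

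$$\Delta_s=\frac hM\,e_1\mathrm{Re}\big(p\,e^{j\omega_\ell s}\big)\quad(s\in[M]),\qquad h=\min\Big\{\frac L{2M^\alpha\|p\|},\ \eta D\sqrt M\Big\}.$$

Then $\|\Delta\|_{(\alpha)}\le L/2$. The value $\Delta(e^{j\omega_\ell})$ equals $he_1p/2$, except at $\omega_\ell\in\{0,\pi\}$, where $p$ is real and the value is $he_1p$.

Modify the past in Lemma 1 so that it continues the periodic input on $[-N,0)$. The response of $\Delta$ in experiment $i$ is then $hM^{-1/2}\theta_i\cos(\omega_\ell t)e_1$. Its amplitude is at most $\eta D$, so a suitable $w$ cancels it. Thus $G^0+\Delta$ and $G^0-\Delta$, each with its own past, give the same data. On one of them, the error is at least $h\|p\|/2$ with probability at least $1/2$.

By Parseval's identity, some $\ell$ has $\|\tilde U_\ell\|_{\mathrm F}\le D\sqrt{d_u}$. The last claim follows from $d_u\le\|\tilde U_\ell\|_{\mathrm F}\|\tilde U_\ell^{-1}\|_{\mathrm F}$. ∎

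## F Proof of Theorem 3(a)

Put

$$\lambda=\log N,\quad\kappa=\lceil\lambda^5\rceil,\quad R=\Big\lfloor\frac\lambda{2\log\kappa}\Big\rfloor,\quad T=\Big\lceil\frac NR\Big\rceil,\quad h=\frac L{6T}.$$

For large $N$ we have $3T\le N$, $\kappa^R\le T$, $h\ge c\,\epsilon_{\rm fb}$ and $h\le R\eta$.

**Step 1: nested candidates.** Fix a set $\Omega_0\subset\frac{2\pi}T[T]$ of size $\kappa^R$. For $r=1,\dots,R$, let $\Omega_r$ be a uniformly random subset of $\Omega_{r-1}$ of size $\kappa^{R-r}$. Write $\Omega_R=\{\omega^*\}$. With $b$ and $\phi$ as in Appendix B, define the delayed peak

$$\Delta^\omega_s=h\,\phi_{s-T}\cos(\omega s+\psi_\omega).$$

As in (8), choose $\psi_\omega$ so that $|\Delta^\omega(e^{j\omega})|\ge h/2$. We have $\|\Delta^\omega\|_{(1)}\le3Th=L/2$.

Extend the applied input by zero outside $[N]$. The response of $\Delta^\omega$ is

$$h\,\mathrm{Re}\big[e^{j(\omega t+\psi_\omega)}(b*\rho^\omega)_t\big],\qquad\rho^\omega_t=\frac1T\sum_{s=t-2T+1}^{t-T}u_se^{-j\omega s}.$$

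Parseval's identity gives

$$\sum_{\omega\in\Omega_0}|\rho^\omega_t|^2\le D^2\quad\text{for every }t.\tag{12}$$

Let $I_r=[(r-1)T,rT)$ and $I_r^+=[(r-2)T,rT)$. The response on $I_r$ depends only on $\rho^\omega$ restricted to $I_r^+$. Because of the delay, this restriction is determined by inputs applied before $I_r$.

**Step 2: the disturbance.** For $t\in I_r$, let

$$w_t=a_r\sum_{\omega\in\Omega_r}\mathrm{Re}\big[e^{j(\omega t+\psi_\omega)}(b*\xi^{\omega,r})_t\big],\qquad a_r^2=\frac T{4\lambda|\Omega_r|}.$$

The variables $\xi^{\omega,r}_t$, $t\in I_r^+$, are independent over all indices, with independent standard normal real and imaginary parts. Given the sets, $w_t$ is centered Gaussian with variance $1/(4\lambda)$. Hence $\max_{t\in[N]}|w_t|\le1$ with probability at least $1-2/N$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of the seed, the sets and the outputs under (4), with $\Delta=0$ and $\Delta=\Delta^{\omega^*}$ respectively. For now we do not impose $|w_t|\le1$.

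**Step 3: divergence.** Condition on the seed, all the sets, and the outputs before $I_r$. On $I_r$, passing from $\mathbb P_0$ to $\mathbb P_1$ amounts to shifting $\xi^{\omega^*,r}$ by the fixed vector $h\rho^{\omega^*}/(\eta Da_r)$. The chain rule and data processing give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\sum_{r=1}^R\frac{h^2}{2\eta^2D^2a_r^2}\sum_{t\in I_r^+}\mathbb E_0|\rho^{\omega^*}_t|^2 .$$

Now condition only on the seed, on $\Omega_1,\dots,\Omega_{r-1}$, and on the outputs before $I_r$. Under $\mathbb P_0$, the frequency $\omega^*$ is then uniform on $\Omega_{r-1}$. By (12), the inner sum is at most $2TD^2/|\Omega_{r-1}|$. Therefore

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{4\lambda Rh^2}{\kappa\eta^2}\le\frac{4\lambda R^3}\kappa\le\frac4\lambda .$$

The systems under the two laws are always at least $h/2$ apart. Thus

$$\mathbb P_0(\mathrm{err}_\infty\ge h/4)+\mathbb P_1(\mathrm{err}_\infty\ge h/4)\ge1-2/\sqrt\lambda .$$

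Remove the event that $w$ is inadmissible, which has probability at most $2/N$. One of the two probabilities still exceeds $1/3$ for large $N$. Since $(\omega^*,w)$ is independent of the seed, some fixed admissible pair has the required error probability. ∎

## G Proof of Theorem 3(b)

Throughout, $N$ is large. Put

$$\lambda=\log N,\qquad M=\Big\lfloor\frac{N\log\lambda}{600\lambda}\Big\rfloor,\qquad\beta=\frac LM,\qquad a=\frac D{2\sqrt\lambda}.$$

Then $\beta\le C\epsilon_{\rm fb}$. A *line* is an integer $0<\ell<M/2$. The truncated response $G_\ell\triangleq\sum_{s\le M}g_se^{-j\omega_\ell s}$ is within $\beta$ of $G(e^{j\omega_\ell})$. By (11) and conjugate symmetry, it suffices to estimate every $G_\ell$ to within $C\beta$.

**Step 1: one round.** The input is zero until time $\lceil N/2\rceil$, after which the design runs in rounds. A round has a set of active lines with weights $\mu_\ell>0$, $\sum\mu_\ell\le1$. It consists of two blocks of length $2M$. On each block,

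$$u_t=a\sum_\ell\sqrt{\mu_\ell}\cos(\omega_\ell t+\varphi_\ell),$$

with independent uniform phases drawn afresh for that block. The design clips the input at $\pm D$. By Hoeffding's inequality, clipping ever occurs with probability at most $2/N$, so we analyze the unclipped process.

For a block with second half $W$ and a real signal $x$, define

$$\mathcal E_\ell(x)=\frac{2e^{-j\varphi_\ell}}{aM\sqrt{\mu_\ell}}\sum_{t\in W}x_te^{-j\omega_\ell t}.$$

Write $\|z\|_\mu^2=\sum_\ell\mu_\ell|z_\ell|^2$. Parseval's identity gives

$$\|\mathcal E(x)\|_\mu\le\frac2a\Big(\frac1M\sum_{t\in W}x_t^2\Big)^{1/2}.\tag{13}$$

Let $u$ be the applied input, extended by zero, and let $\tau$ be the response to the past. Any $M$ consecutive samples meet at most two blocks, so they carry input energy at most $a^2M$. Also, $|\tau_t|\le2DL/N$ for $t\ge N/2$. Hence

$$\|\mathcal E(\mathrm q^{-s}u)\|_\mu\le2\ \text{ for all }s\ge0,\qquad\|\mathcal E(\tau)\|_\mu\le\frac{8L\sqrt\lambda}N\le\frac{\beta\log\lambda}{\sqrt\lambda}.\tag{14}$$

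For $s\le M$ we have $\mathcal E_\ell(\mathrm q^{-s}u)=e^{-j\omega_\ell s}$. The tail $\bar g=(g_s)_{M<s<N}$ satisfies $\sum_s|\bar g_s|\le\beta$. A *tail model* is any real sequence $f$ on the same lags with $\sum_s|f_s|\le\beta$. The measurement corrected by $f$ is

$$X_\ell(f)\triangleq\mathcal E_\ell(y-f*u)=G_\ell+\mathcal E_\ell\big((\bar g-f)*u+\tau\big).\tag{15}$$

We write $X'$ for the first block and $X$ for the second. At the end of the round, the design chooses $f$, and line $\ell$ *reports* $X_\ell(f)$. Given a threshold $\varrho$, the line *passes* if $|X_\ell(f)-X'_\ell(f)|\le\varrho$, and otherwise it *fails*. Given a tolerance $\varepsilon$, a pass is *false* if $|X_\ell(f)-G_\ell|>\varepsilon$.

**Step 2: false passes are unlikely.** Fix $f$ and $\varepsilon\ge20\beta$. Condition on the earlier rounds and on all phases of this round except $\varphi_\ell$ in the second block. We claim that

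$$\mathbb P(\ell\text{ passes falsely})\le2\varrho/\varepsilon.\tag{16}$$

The value $X'_\ell(f)$ is fixed. Put $\zeta=e^{-j\varphi_\ell}$. Separating the cosine that contains $\varphi_\ell$ from the rest of $u$ in (15) gives

$$X_\ell(f)-G_\ell=A_0+A_1\zeta+A_2\zeta^2,$$

with fixed coefficients. The terms $A_0$ and $A_2$ come from this cosine alone, so $|A_0|,|A_2|\le\sum_s|\bar g_s-f_s|\le2\beta$.

If a false pass is possible, then $|A_1|\ge\varepsilon-4\beta$. Any two passing values $\zeta,\zeta'$ then satisfy

$$2\varrho\ge|\zeta-\zeta'|\,\big(|A_1|-2|A_2|\big)\ge\frac\varepsilon2|\zeta-\zeta'|.$$

The points of the unit circle within distance $d$ of a given point have normalized measure at most $d/2$. This proves (16).

**Step 3: reweighting.** We combine rounds by multiplicative weights and medians, in the manner of [14]. Start with $n$ lines, fix $\kappa\ge2^8$, and run

$$P=\lceil8\log(n/\delta)/\log\kappa\rceil$$

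rounds. A line that has failed $F$ times has score $\kappa^F$. Before each round, normalize the scores of the active lines to obtain the weights. Some lines may then be set aside for the rest of the run, without renormalizing.

Suppose that in each round, conditionally on the earlier ones:

(i) the failing lines have total weight at most $1/\kappa$, except with probability $\delta'$;

(ii) each active line passes falsely with probability at most $1/\kappa$.

When (i) holds, the total score at most doubles in the round. A line that is never set aside therefore has $\kappa^F\le n2^P$, which gives $F\le P/4$. By (ii), a given line passes falsely at least $P/4$ times with probability at most $2^P\kappa^{-P/4}\le\kappa^{-P/8}\le\delta/n$.

So, with probability at least $1-\delta-P\delta'$, every line that is never set aside has more than half of its reports within $\varepsilon$ of $G_\ell$. The medians of the real and imaginary parts of its reports then estimate $G_\ell$ to within $2\varepsilon$.

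**Step 4: the first stage.** Run Step 3 on all lines with

$$\kappa=\lambda^{1/4},\qquad\delta=1/N,\qquad\varrho=\beta/\kappa,\qquad\varepsilon=20\beta.$$

This takes $P_1\le65\lambda/\log\lambda$ rounds. Set aside every line whose weight exceeds $\lambda^{-5}$.

Since $\varrho$ is much smaller than $\beta$, the tail must be fitted for (i) to hold. For (ii), the fit must depend only weakly on each single phase. The exponential mechanism [15] provides both properties.

Let $\mathcal F$ consist of all averages of $\lceil\lambda\rceil$ elements of $\{0\}\cup\{\pm\beta\mathrm q^{-s}:M<s<N\}$, with repetition allowed. Then $\log(N|\mathcal F|)\le3\lambda^2$. Define

$$Q(f)=\big\|\min\{|X(f)-X'(f)|,\beta\}\big\|_\mu,\qquad\nu=9\beta\lambda^{-5/2},$$

where the modulus and the minimum act coordinatewise. Draw $f\in\mathcal F$ with probability proportional to $\exp(-Q(f)/(2\nu))$.

*Verification of (i).* We use Maurey's sampling argument [13]. Average $\lceil\lambda\rceil$ independent elements of the set above, each drawn with mean $\bar g$. By (14), the tail term in $X(f)-X'(f)$ has expected squared $\mu$-norm at most $16\beta^2/\lambda$. Hence

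$$\min_{\mathcal F}Q\le\frac{4\beta+2\beta\log\lambda}{\sqrt\lambda}.$$

The selected $f$ exceeds this minimum by more than $2\nu\log(N|\mathcal F|)\le54\beta/\sqrt\lambda$ with probability at most $1/N$. Outside that event, the failing lines have total weight at most

$$\frac{Q(f)^2}{\varrho^2}\le\frac{C\log^2\lambda}{\sqrt\lambda}\le\frac1\kappa .$$

Thus (i) holds with $\delta'=1/N$.

*Verification of (ii).* Changing $\varphi_\ell$ in the second block changes $u$ pointwise by at most $2a\lambda^{-5/2}$. It therefore changes $(\bar g-f)*u$ pointwise by at most $4a\beta\lambda^{-5/2}$. By (13), the coordinates of $X(f)$ other than $\ell$ move by at most $8\beta\lambda^{-5/2}$ in $\mu$-norm. The truncated coordinate $\ell$ contributes at most $\beta\lambda^{-5/2}$.

So each $Q(f)$ changes by at most $\nu$, and the probability of selecting any given $f$ changes by a factor of at most $e$. Bound that probability by $e$ times its value at $\varphi_\ell=0$, apply (16) to each fixed $f$, and sum over $f$. A false pass then has probability at most $2e\varrho/\varepsilon\le1/\kappa$.

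**Step 5: the second stage.** At most $P_1\lambda^5\le65\lambda^6$ lines were set aside. Run Step 3 on them with fresh scores, setting none aside, and with

$$f=0,\qquad\kappa=2^8,\qquad\delta=\frac1{2\lambda},\qquad\varrho=80\beta,\qquad\varepsilon=512\varrho.$$

By (14), $\|X(0)-X'(0)\|_\mu\le5\beta$, so (i) holds with $\delta'=0$. Condition (ii) follows from (16). This stage takes $P_2\le C\log\lambda$ rounds.

The two stages use $4M(P_1+P_2)\le N/2-1$ samples, and they estimate every $G_\ell$ to within $C\beta$. The total failure probability is at most $(3+P_1)/N+1/(2\lambda)\le1/\log N$. ∎
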